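# Typical Genotypes under Selection and Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of typical genotypes assumes linkage equilibrium. We determine when it survives without this assumption. The setting is an infinite, randomly mating haploid population with $n$ biallelic loci, Haldane recombination, and arbitrary epistatic selection that spares at least a fixed fraction $\kappa<1$ of each generation. As $n$ and the number of generations grow, the asymptotic equipartition property holds for all founders and selection histories if and only if $\kappa>1/2$ and every stretch of one Morgan carries $o(n)$ loci. Suppose that $\kappa>1/2$, adjacent loci recombine with probability at least $r$, and allele frequencies are bounded away from fixation. Then, after a transient, linkage disequilibrium of all orders totals $O(r^{-3})$ bits, however many loci there are. Finally, for unlinked loci, a small symmetric mutation rate and any fixed $\kappa\in(0,1)$, we find the asymptotic capacity of heredity as a communication channel, with a strong converse.

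Keywords: typical genotypes, asymptotic equipartition, linkage disequilibrium, genetic load, channel capacity

## 1 Introduction

> Why does the genotype not congeal?
> – J. R. G. Turner

[Tal et al., 2016] showed that long genotypes behave like the typical sequences of information theory, and used this to classify individuals by population. Their proofs require independent loci. They asked what happens under linkage disequilibrium (LD), and expected the general theory to fail, because genetic dependence does not fit the known classes of nonstationary sources. They also called for links between genetics and communication that rest on theorems rather than analogy.

We approach both questions through the way a population is produced. Selection can create dependence of any order among any loci, and sexual reproduction removes it. We find the exact point at which reproduction prevails, bound the dependence that remains, and prove a coding theorem for the information that selection can maintain against mutation.

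### 1.1 Typical genotypes with dependent loci

A population is a distribution $P$ on $\{0,1\}^n$, with entropy $H(P)$. Logarithms are natural, $h$ is the binary entropy, and $|\cdot|$ is the Euclidean norm. We write $\pi_p$ for the population in linkage equilibrium (LE) with allele frequencies $p$.

A sequence of populations has the *asymptotic equipartition property* (AEP) if

$$P\Big(\Big|-\tfrac1n\ln P(X)-\tfrac1nH(P)\Big|>\varepsilon\Big)\to0\qquad\text{for every }\varepsilon>0. \tag{1}$$

Almost all individuals then belong to a set of $e^{H(P)+o(n)}$ *typical genotypes*, each of frequency $e^{-H(P)+o(n)}$. In (1), $P(X)$ is the true genotype frequency, with all dependence included.

### 1.2 The population model

Fix $\kappa\in(0,1)$. The founder population $P_0$ is arbitrary. Three steps take $P_t$ to $P_{t+1}$.

(a) *Selection.* Each genotype has a viability in $[0,1]$, and the mean viability is at least $\kappa$. Equivalently, the survivors have any distribution $Q_t$ satisfying
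$$Q_t\le P_t/\kappa .$$
Viabilities may be epistatic, frequency dependent and time dependent. The only restriction is that the genetic load is at most $1-\kappa$.

(b) *Random mating.* Parents $X,Y$ are drawn independently from $Q_t$. The offspring receives $X_k$ if $\omega_k=1$ and $Y_k$ if $\omega_k=0$. The inheritance pattern $\omega$ is independent of the parents and follows Haldane's model: on each chromosome, independently, it is read from a stationary two-state Markov process that flips at rate one per Morgan.

(c) *Mutation.* Loci mutate independently, with arbitrary probabilities, possibly zero.

Such a sequence $(P_t)$ is a *history*. Two numbers summarize the genetic map. The first is $m$, the largest number of loci in a stretch of one Morgan. The second is $r=\min_k r_k$, where $r_k=\Pr(\omega_k\ne\omega_{k-1})$ and $r_k=1/2$ at the first locus of each chromosome. Adjacent loci are at least $r$ Morgans apart, so $m\le2/r$. Loci are *unlinked* if each lies on its own chromosome.

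## 2 The AEP under linkage disequilibrium

For $\kappa>1/2$, put
$$\gamma_t=\frac{n}{8(2\kappa)^t}+\frac{2\kappa}{2\kappa-1}\,m .$$

**Theorem 1.**

*(a) Let $\kappa>1/2$ and $\varepsilon>0$. There are $C,c>0$, depending only on $\varepsilon$, such that every history satisfies*
$$P_t\Big(\Big|-\tfrac1n\ln P_t(X)-\tfrac1nH(P_t)\Big|>\varepsilon\Big)\le Ce^{-cn/\gamma_t}.$$

*(b) Fix $\kappa\in(0,1)$, a genetic map for each $n$, and times $t_n\to\infty$. The AEP holds at time $t_n$ for every sequence of histories if and only if*
$$\kappa>\tfrac12\qquad\text{and}\qquad m/n\to0 .$$

The threshold comes from a concentration constant that measures genome-wide heterogeneity (Appendix A). Selection multiplies this constant by at most $1/\kappa$, and having two parents halves its inherited part. At $\kappa=1/2$, two distinct populations can coexist indefinitely through the loss of their hybrids. If $m/n$ does not vanish, they can coexist within a tightly linked region at any positive load.

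### 2.1 Classification and genetic drift

Consider two populations with allele frequencies $p$ and $q$ in $[\delta,1-\delta]^n$, and put $L_\delta=\ln\frac{1-\delta}{\delta}$. The cross entropy classifier of [Tal et al., 2016] computes $-\frac1n\ln\pi_q(x)$ and assigns $x$ to the population whose mean value of this statistic is nearer. These means depend only on $p$ and $q$, even under LD. Their distance $\Delta$ is the cross entropy criterion.

**Proposition 1.** *Let both populations be at generation $t$ of histories on the same map, with $\kappa>1/2$.*

*(a) The classification error is at most $\exp\big(-n\Delta^2/(16\gamma_tL_\delta^2)\big)$.*

*(b) Add drift, by replacing each generation with $N$ independently drawn offspring. For $\Delta_0>0$, the probability that the frequency cut-off holds, $\Delta\ge\Delta_0$, and the sampled individual is misclassified is at most*
$$\frac{4L_\delta^2}{\Delta_0^2}\left[(2\kappa)^{-t}+\frac{2\kappa}{2\kappa-1}\Big(\sqrt{m/n}+N^{-1/2}\Big)\right].$$

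## 3 An entropy perspective on linkage disequilibrium

Theorem 1 produces a typical set, but does not identify it with the one computed from allele frequencies. The discrepancy is measured by the *total disequilibrium*
$$D(P\|\pi_p)=\sum_kh(p_k)-H(P),$$
where $p$ is the frequency vector of $P$. This counts associations of every order.

To study it, read a genotype one locus at a time and define its *forecasts*
$$a_k^P(x)=P(X_k=1\mid X_1=x_1,\dots,X_{k-1}=x_{k-1}),$$
with value $1/2$ when the condition has probability zero. Under LE they equal $p_k$.

**Theorem 2.** *Let $\kappa>1/2$ and $r>0$. There is a constant $C$, depending only on $\kappa$, such that every history satisfies*
$$\sum_{k=1}^n\operatorname{Var}_{P_t}a_k^{P_t}(X)\le\frac{C}{r^3}\qquad\text{for }t\ge\frac Cr\ln(2n).$$
*If the allele frequencies $p$ at such a time lie in $[\delta,1-\delta]$, then*
$$D(P_t\|\pi_p)\le\frac{2C}{\delta r^3},\qquad \mathbb E_{P_t}\Big|\ln\frac{P_t(X)}{\pi_p(X)}\Big|\le\frac{2C}{\delta r^3}+1. \tag{2}$$

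The proof is in Appendix B. The bounds in (2) do not involve $n$. For fixed $r$ and $\delta$, the log-probability of a genotype is of order $n$, and ignoring all LD changes it by a bounded amount on average. More generally, for fixed $\delta$, the entropy rate and typical sets of [Tal et al., 2016] are asymptotically correct whenever $nr^3\to\infty$.

The threshold is again sharp. For $\kappa\le1/2$ the total disequilibrium can remain of order $n$ on every map (Appendix A.2).

## 4 A communication perspective

Let the loci be unlinked, and let each allele flip with probability $u>0$ per generation. Without selection the population becomes uniform. The information maintained by selection is therefore $n\ln2-H(P_t)$.

Following [Watkins, 2008], we regard this system as a channel. A sender encodes one of $M$ equally likely messages by choosing a history, including its founders. A receiver sees one genotype from generation $t$. Let $\operatorname{err}(M,t)$ be the least error probability over all encodings and decodings.

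The capacity involves one constant from Fisher's infinitesimal model. For a real random variable $W$, let $W^\kappa$ have the law of its upper $\kappa$ fraction, splitting an atom if necessary. Define
$$\mathcal TW=\tfrac12(W'+W'')+\xi/\sqrt2,$$
where $W',W''$ are copies of $W^\kappa$, $\xi$ is standard normal, and all three are independent. Starting from $W_0=0$, put $W_{t+1}=\mathcal TW_t$ and
$$v=v(\kappa)=\lim_{t\to\infty}\mathbb EW_t/t .$$
The limit exists, and $i/\sqrt2\le v\le i$, where $i=\mathbb E[\xi^\kappa]$ is the usual intensity of truncation selection (Lemma C.1). Set
$$b_*=\frac{v}{\sqrt{v^2+4nu^2}},\qquad \mathcal C=n\Big[\ln2-h\Big(\frac{1+b_*}2\Big)\Big].$$

**Theorem 3.** *Fix any $\kappa\in(0,1)$. For unlinked loci with symmetric mutation, let $n\to\infty$ and $u\to0$ in any manner.*

*(a) The supremum over histories of $\limsup_t\,[n\ln2-H(P_t)]$ is $(1+o(1))\,\mathcal C$.*

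*(b) Fix $\eta>0$. If $\ln M\le(1-\eta)\mathcal C$, then $\limsup_t\operatorname{err}(M,t)\to0$. If $\ln M\ge(1+\eta)\mathcal C$, then $\liminf_t\operatorname{err}(M,t)\to1$.*

When $nu^2\to\infty$, the capacity is asymptotic to $v^2/(8u^2)$. It is approached from uniform founders by truncation selection on the number of matches to a target, with occasional generations of no selection. No epistatic code improves on this to leading order. The proof is in Appendix C.

Theorem 3 also shows that the power $r^{-3}$ in (2) cannot be improved beyond $r^{-2}$. Take $n/2$ chromosomes, each with two loci at recombination fraction $r$, with uniform founders and no mutation. Select only on the parities of the pairs. Flipping both alleles of any pair preserves the population's law. Hence allele frequencies stay at $1/2$, and a recombinant pair has an independent fair parity. The parities thus follow the unlinked model with $u=r/2$, and their information is the total disequilibrium. It can reach $(1+o(1))v^2/(2r^2)$ as $r\to0$ and $nr^2\to\infty$.

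## 5 Discussion

Whether selection can bind a genome into a single unit is a classical question ([Turner, 1967]; [Franklin and Lewontin, 1970]). [Nagylaki, 1993] proved approximate LE for a fixed multilocus system under sufficiently weak selection. [Neher and Shraiman, 2009] described a transition between allele and genotype selection using approximations and simulations. [Courau et al., 2025] treat many loci under strong recombination and selection on an additive trait. Without selection, sharp results on the approach to LE are available ([Caputo and Sinclair, 2018]; [Kim and Seo, 2025]). Theorems 1 and 2 allow arbitrary fitnesses, and their load threshold is exact and independent of the number of loci. We know of no earlier result of this kind.

### 5.1 Channel capacity

[Battail, 2013] argued that heredity requires error-correcting codes. The order $u^{-2}$ for sexual populations comes from the calculations of [MacKay, 2003] and [Watkins, 2008] for particular selection schemes. The efficiency of truncation selection on a given trait is older ([Crow and Kimura, 1979]). [Hledík et al., 2022] bound information gain under general selection by population size times the cost of selection, a bound that diverges for infinite populations. Theorem 3 supplies the exact constant and a converse over all fitness functions.

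### 5.2 Methods and limitations

Several ingredients are borrowed. The halving of disequilibrium by mating underlies the theory of [Bulmer, 1971]. Concentration for Markov chains goes back to [Marton, 1996], and its use for entropy to the blowing-up method ([Marton and Shields, 1994]). Our forecast scores are those of [Savage, 1971]. Their exponential comparison is familiar from competitive prediction ([Vovk, 2001]). The step that makes them useful here is that the score of a genotype is inherited like an additive trait, up to a one-sided error, whatever the LD.

Only Proposition 1(b) includes drift, and it concerns classification rather than the full AEP. Theorem 3 does not cover linked loci. The best power of $1/r$ in (2) lies between two and three, and remains undetermined.

## 6 Conclusion

In an infinite, randomly mating haploid population, typical genotypes do not require independent loci. They emerge under every fitness landscape when the load is below one half and the loci are spread over a long map. For unlinked loci, the information that selection can maintain obeys a coding theorem with an explicit capacity.

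## A Appendix A

### A.1 Concentration through the generations

Call $f:\{0,1\}^n\to\mathbb R$ *$w$-Lipschitz* if changing $x_k$ changes $f$ by at most $w_k$. Write $\Lambda_P(f)=\ln\mathbb E_Pe^{f}-\mathbb E_Pf$. Call $P$ *$\gamma$-concentrated* if $\Lambda_P(f)\le\gamma|w|^2$ for every $w$ and every such $f$. In that case
$$P(f-\mathbb Ef\ge y)\le e^{-y^2/(4\gamma|w|^2)}\quad(y\ge0),\qquad \operatorname{Var}f\le2\gamma|w|^2. \tag{A.1}$$
We repeatedly use Hoeffding's lemma: a centered variable with range $d$ has exponential moment at most $e^{d^2/8}$.

**Lemma A.1.** *The law of $\omega$ is $(5m/8)$-concentrated. If $\kappa>1/2$, then $P_t$ is $\gamma_t$-concentrated and $Q_t$ is $(\gamma_t/\kappa)$-concentrated.*

*Proof.* Cut the chromosomes into unit intervals, and let $\bar w_j$ be the sum of the $w_k$ in interval $j$. Then $\sum_j\bar w_j^2\le m|w|^2$. Reveal the crossover process one interval at a time. Continuations from different states can be coupled to agree after an exponential distance of rate two. The $j$th Doob martingale increment of $f(\omega)$ therefore has range at most
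$$\bar w_j+\sum_{l\ge1}e^{-2(l-1)}\bar w_{j+l}.$$
By Young's inequality, the squared ranges sum to at most $(1+(1-e^{-2})^{-1})^2m|w|^2\le5m|w|^2$. Hoeffding's lemma gives the first claim.

*Selection.* If $Q\le P/\kappa$, write $P=\kappa Q+(1-\kappa)Q'$. The functional $P\mapsto\Lambda_P(f)$ is concave and nonnegative, so $\Lambda_Q(f)\le\Lambda_P(f)/\kappa$.

*Mating.* Suppose $Q$ is $\gamma$-concentrated. Given the parents, $f$ of the offspring is $w$-Lipschitz in $\omega$. Its conditional mean is $(w/2)$-Lipschitz in each parent, because each parental allele is used with probability $1/2$. Integrating over $\omega$, $X$ and $Y$ in turn gives the constant $5m/8+\gamma/4+\gamma/4$.

*Mutation.* Given the unmutated genotype, the loci are independent, which contributes $1/8$ by the same martingale argument. The conditional mean is still $w$-Lipschitz.

One generation thus takes a constant $\gamma$ to at most $\gamma/(2\kappa)+m$. Every population is $(n/8)$-concentrated, since $f$ has range at most $\sqrt n|w|$. Induction finishes the proof. □

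### A.2 Proof of Theorem 1

(a) We may assume $\varepsilon\le1$. Put $I=-\ln P_t(X)$. Choose $\eta\in(0,1/2)$ with $h(\eta)+\eta^2\le\varepsilon/2$, and let $\alpha=\exp(-\eta^2n/(16\gamma_t))$. We show that the probability in question is at most $256\alpha/\varepsilon^2$. This is trivial unless $8\sqrt\alpha\le\varepsilon/2$, which we now assume.

Let $s$ be the least value with $P_t(I\le s)\ge\alpha$. The set $\{I\le s\}$ has at most $e^s$ elements. Let $d$ be the Hamming distance to it. Applying (A.1) to $-d$ gives $\mathbb Ed\le\eta n/2$. Applying it to $d$ then gives $P_t(d>\eta n)\le\alpha$.

At most $e^{s+nh(\eta)}$ genotypes have $d\le\eta n$. Those among them with $I>s+\varepsilon n/2$ have total probability at most $e^{-\eta^2n}\le\alpha$. Hence
$$P_t(s\le I\le s+\varepsilon n/2)\ge1-3\alpha .$$

It remains to locate $H(P_t)=\mathbb EI$. Since $P_t(I>n\ln2+y)\le e^{-y}$, we have $\mathbb EI^2\le5n^2$. Markov's inequality gives $s\le2n$. By Cauchy–Schwarz, $\mathbb EI$ lies within
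$$\sqrt{3\alpha}\,(\sqrt5+2)n\le8\sqrt\alpha\,n\le\varepsilon n/2$$
of the interval $[s,s+\varepsilon n/2]$. This proves (a).

(b) Sufficiency follows from (a). For necessity, use no mutation. Given a set $J$ of loci, let $A$ be the LE population with frequency $1/4$ on $J$ and $1/2$ elsewhere. Let $B$ be uniform, let $Q=(A+B)/2$, and let $P$ be the offspring distribution of $Q$.

If $\kappa\le1/2$, take $J$ to be all loci. Both parents come from the same component with probability $1/2$, and mating preserves an LE population. Hence $P\ge Q/2\ge\kappa Q$.

If $m/n\not\to0$, then along a subsequence some stretch of length at most $1-\kappa$ contains a set $J$ of at least $cn$ loci. With probability at least $\kappa$ it has no crossover, and the offspring then has law $Q$. Again $P\ge\kappa Q$.

In either case $P_t=P$ is a history, with the fixed viabilities $\kappa Q/P$. With probability tending to one,
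$$-\ln P(X)\le n\ln2-\#J\,(\ln2-h(1/4))+o(n)\quad\text{under }A,$$
$$-\ln P(X)\ge n\ln2-\sqrt n\quad\text{under }B.$$
The first bound uses $P\ge\kappa A/2$ and the law of large numbers. The second is Markov's inequality. Both events have $P$-probability at least $\kappa/2-o(1)$, so the AEP fails. □

In the first example all allele frequencies are $3/8$. The event $\sum_kX_k\ge0.45n$ has $P$-probability at least $1/4-o(1)$ and exponentially small LE probability. The total disequilibrium is therefore of order $n$.

### A.3 Proof of Proposition 1

The statistic is linear, with coefficients at most $L_\delta/n$ in absolute value. An error requires a one-sided deviation of at least $\Delta/2$. Part (a) follows from (A.1) and Lemma A.1.

For (b), let $\Sigma_t$ be the covariance matrix of the population and $\|\cdot\|$ the Frobenius norm. The steps of a generation act as follows.

- Selection gives $0\preceq\Sigma(Q_t)\preceq\Sigma_t/\kappa$, so it multiplies the norm by at most $1/\kappa$.
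- Mating multiplies entry $(j,k)$ by $(1+e^{-2d_{jk}})/2$, where $d_{jk}$ is map distance, infinite between chromosomes. Entries are at most $1/4$ in absolute value, and $\sum_{j,k}e^{-4d_{jk}}\le3mn$. The new norm is thus at most half the old one plus $\sqrt{3mn}/8$.
- Mutation shrinks the off-diagonal entries, so it adds at most $\sqrt n/4$.
- The sample covariance is dominated by the sample second moment about the true mean. The latter is within expected distance $n/\sqrt N$ of the true covariance.

Consequently
$$\mathbb E\|\Sigma_{t+1}\|\le\mathbb E\|\Sigma_t\|/(2\kappa)+\sqrt{mn}+n/\sqrt N,$$
and $\mathbb E\|\Sigma_t\|/n$ is at most the bracket in (b). Given the two populations and the cut-off, the statistic has variance at most $L_\delta^2\|\Sigma_t\|/n$. Apply Chebyshev's inequality and take expectations. □

## B Appendix B

### B.1 Forecast scores

An *error term* $\mathcal E$ is a nonnegative random variable with $\mathbb Ee^{\mathcal E/C}\le C$, where $C$ depends only on the parameters declared fixed. Both $C$ and $\mathcal E$ may change between occurrences. Constants, fixed multiples of error terms, and sums of boundedly many error terms are error terms. Error terms also survive a change of measure with density at most $1/\kappa$.

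Let $G_k$ be functions on $[0,1]$ with $1/L\le G_k''\le L$, and with $G_k=G_k'=0$ at some point. For forecasts $a$ and outcomes $z$, define
$$\Gamma(a)=\sum_kG_k(a_k),\qquad S(a,z)=\sum_k\big[G_k(a_k)+G_k'(a_k)(z_k-a_k)\big].$$
Note that $|G_k'|\le L$ and $(G_k')^2\le2LG_k$.

**Lemma B.1.** *Let $Z_k\in\{0,1\}$ be adapted to a filtration, with true conditional probabilities $c_k$. Let $a$ be any predictable forecast. With constants depending only on $L$,*
$$S(a,Z)\le S(c,Z)-\frac{|a-c|^2}{4L}+\mathcal E, \tag{B.1}$$
$$|S(c,Z)-\Gamma(c)|\le\varepsilon\Gamma(c)+\mathcal E/\varepsilon\qquad(\varepsilon>0). \tag{B.2}$$

*Proof.* For predictable $g$, Hoeffding's lemma gives
$$\mathbb E\exp\big(\lambda\langle g,Z-c\rangle-\lambda^2|g|^2/8\big)\le1. \tag{B.3}$$
With $g_k=G_k'(a_k)-G_k'(c_k)$, convexity gives
$$S(a,Z)-S(c,Z)\le\langle g,Z-c\rangle-|a-c|^2/(2L).$$
Since $|g|\le L|a-c|$, taking $\lambda=2/L^3$ proves (B.1). For (B.2), take $g_k=\pm G_k'(c_k)$ and $\lambda=4\varepsilon/L$. □

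### B.2 Proof of Theorem 2

Only $\kappa$ is fixed. After $C\ln(2n)$ generations, Lemma A.1 makes every population $(C/r)$-concentrated, both before and after selection. Consider one later generation $P\to Q\to P'$, with frequency vectors $p,q,p'$. Put
$$\Gamma_P(x)=|a^P(x)-p|^2,$$
and define $\Gamma_Q,\Gamma_{P'}$ likewise, each centered at its own frequencies. A bar denotes the average over the two parents. Set $\varepsilon=r/100$.

*Selection.* Use $G_k(a)=(a-p_k)^2$. Apply (B.2) under $Q$. Then apply (B.1) and (B.2) under $P$, and change measure. For $X\sim Q$ this gives
$$(1-\varepsilon)|a^Q-p|^2\le S(a^Q,X)+\mathcal E/r\le S(a^P,X)+\mathcal E/r\le(1+\varepsilon)\Gamma_P+\mathcal E/r.$$
For a unit vector $g$, we have $\langle g,q-p\rangle^2\le\operatorname{Var}_P\langle g,X\rangle/\kappa$. Hence $|q-p|^2\le C/r$. Recentering at $q$ yields
$$\Gamma_Q(X)\le(1+4\varepsilon)\Gamma_P(X)+C/r^2+\mathcal E/r. \tag{B.4}$$

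*Reproduction.* Reveal the parents, $\omega$ and the mutations locus by locus. The true forecast for the unmutated offspring allele is
$$c_k=\hat\omega_ka_k^Q(X)+(1-\hat\omega_k)a_k^Q(Y),$$
where $\hat\omega_k\in\{r_k,1-r_k\}$ is the conditional probability that $\omega_k=1$. Mutation applies to $c_k$ an affine map with slope in $[-1,1]$ that sends $q_k$ to $p_k'$. The offspring's own forecasts $a^{P'}(Z)$ are predictable in this filtration. The same chain of inequalities, now with $G_k(a)=(a-p_k')^2$, gives
$$\Gamma_{P'}(Z)\le(1+3\varepsilon)|c-q|^2+\mathcal E/r. \tag{B.5}$$

Put $\alpha=a^Q(X)-q$, $\beta=a^Q(Y)-q$ and $\tau_k=2r_k(1-r_k)\in[r,1/2]$. Given the parents, $|c-q|^2$ has mean
$$V=\tfrac12\sum_k(1-\tau_k)(\alpha_k^2+\beta_k^2)+\sum_k\tau_k\alpha_k\beta_k .$$
As a function of $\omega$, it is Lipschitz with $w_{k-1}=\max(\alpha_k^2,\beta_k^2)$, so $|w|^2\le2\bar\Gamma_Q$. Lemma A.1 and $m\le2/r$ give
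$$\mathbb E\big[e^{\lambda|c-q|^2}\mid X,Y\big]\le e^{\lambda(V+\varepsilon\bar\Gamma_Q)}\qquad(0\le\lambda\le\varepsilon r/4). \tag{B.6}$$

To bound the cross term in $V$, condition on $X$ and put $g_k=\tau_k\alpha_k$. Write
$$\langle g,\beta\rangle=\langle g,Y-q\rangle-\langle g,Y-a^Q(Y)\rangle .$$
Concentration of $Q$, (B.3) and Cauchy–Schwarz give $\mathbb E[e^{\lambda\langle g,\beta\rangle}\mid X]\le e^{C\lambda^2|g|^2/r}$. Taking $\lambda=r/(4C)$ shows that
$$\langle g,\beta\rangle\le\tfrac14\sum_k\tau_k\alpha_k^2+\mathcal E/r.$$
It follows that
$$V\le(1-r/2)\bar\Gamma_Q+\mathcal E/r. \tag{B.7}$$

*Iteration.* Let $\theta$ be a sufficiently small constant times $r^2$. For $\lambda\le2\theta$ and any random variable $A\ge0$, Hölder's inequality with weights $1-\varepsilon$ and $\varepsilon$ gives
$$\ln\mathbb Ee^{\lambda(A+\mathcal E/r)}\le\ln\mathbb Ee^{\lambda A/(1-\varepsilon)}+C.$$
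Apply this to (B.5). Next use (B.6), (B.7) and (B.4), and apply it again. With $F(P)=\ln\mathbb E_Pe^{\theta\Gamma_P}$, we obtain
$$F(P')\le\ln\mathbb Ee^{\theta K\bar\Gamma_P}+C,\qquad K=\frac{(1+3\varepsilon)(1+4\varepsilon)(1-r/2+\varepsilon)}{(1-\varepsilon)^2}\le1-\frac r4 .$$
Convexity, $Q\le P/\kappa$ and Jensen's inequality now give
$$F(P')\le(1-r/4)F(P)+C.$$
Initially $F\le n$. After a further $(4/r)\ln n$ generations, $F\le C/r$, and so $\mathbb E\Gamma_P\le F/\theta\le C/r^3$. This is the variance bound.

The chain rule, and the bound of relative entropy by $\chi^2$-divergence, give
$$D(P\|\pi_p)\le\sum_k\frac{\operatorname{Var}a_k^P}{p_k(1-p_k)}.$$
The negative part of $\ln(P/\pi_p)$ has $P$-mean at most $1/e$. These two facts prove (2). □

## C Appendix C

### C.1 The infinitesimal model

Let $\mathcal F$ be the class of convex, nondecreasing, 1-Lipschitz functions on $\mathbb R$. For integrable $U,W$, define
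$$\operatorname{ex}(U,W)=\sup_{\psi\in\mathcal F}\,[\mathbb E\psi(U)-\mathbb E\psi(W)]\ge0 .$$
Write $\mu_t=\mathbb EW_t$.

**Lemma C.1.**

*(i) If $U',U''$ are independent, each with law at most $1/\kappa$ times that of $U$, then*
$$\operatorname{ex}\big(\tfrac12(U'+U'')+\xi/\sqrt2,\ \mathcal TW\big)\le\operatorname{ex}(U,W)/\kappa .$$

*(ii) We have $v=\lim\mu_t/t=\sup\mu_t/t\in[i/\sqrt2,\,i]$.*

*(iii) If $V$ is exponential with mean one, then $\ln\mathbb E\exp(\mathcal T^BV)\le vB+C_0$ for $B\ge2$, where $C_0$ depends only on $\kappa$.*

*Proof.* (i) Let $y$ be a $(1-\kappa)$-quantile of $W$. For $\psi\in\mathcal F$, the function $(\psi-\psi(y))_+$ is also in $\mathcal F$. Therefore
$$\mathbb E\psi(U')\le\psi(y)+\kappa^{-1}\mathbb E(\psi(U)-\psi(y))_+\le\mathbb E\psi(W^\kappa)+\operatorname{ex}(U,W)/\kappa .$$
Replace the two parents in turn. Each replacement costs half of the last term.

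(ii) Jensen's inequality gives $\operatorname{ex}(\mu_s,W_s)=0$. By (i), $\mu_s+\mu_t\le\mu_{s+t}$, so Fekete's lemma applies.

For $t\ge1$, the density of $W_t$ is $e^{-x^2/2}$ times a log-concave function. Indeed, truncation preserves this property, and the variance parameters of strongly log-concave laws add under convolution ([Saumard and Wellner, 2014]). Here they add to $\frac14+\frac14+\frac12=1$. Such a law is that of $f(\xi)$ with $f$ nondecreasing and 1-Lipschitz ([Caffarelli, 2000]). If $\Pr(\xi>z)=\kappa$, then
$$\mu_{t+1}-\mu_t=\kappa^{-1}\operatorname{Cov}(f(\xi),1_{\xi>z})\le i .$$
Truncation gains at least as much as selecting on the last Gaussian summand alone, which gains $i/\sqrt2$. This proves (ii). Gaussian concentration for $f(\xi)$ also gives $\mathbb Ee^{2W_t}\le e^{2\mu_t+2}$.

(iii) Write $\mathcal T^tV=A_t+A_t'$, starting from $(V,0)$. Both coordinates are averaged over the parents, and the noise is added to the second. Selection has density at most $1/\kappa$ on each coordinate. By (i), $\operatorname{ex}(A_t',W_t)=0$, so $\mathbb Ee^{2A_B'}\le e^{2vB+2}$.

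The numbers $l_t=\ln\mathbb E\exp(2^{t-1}A_t)$ satisfy $l_0=\ln2$ and $l_{t+1}\le2(l_t+\ln(1/\kappa))$. Thus $l_t\le C2^t$, and Jensen's inequality gives $\mathbb Ee^{2A_B}\le C$. Cauchy–Schwarz completes the proof. □

### C.2 The score as an additive trait

Fix a small $\eta>0$, and put
$$\phi_*=\arcsin b_*,\qquad\phi_1=(1+\eta)\phi_*,\qquad\rho_1=\phi_1\sqrt n,\qquad v'=(1+\eta/2)v .$$
Then $\tan\phi_*=v/(2u\sqrt n)$ and $\rho_1\to\infty$. Assume for now that $\phi_1\le\pi/2-\eta$.

At every locus use the score generated by
$$G(a)=\tfrac12\phi(a)^2,\qquad\phi(a)=\arcsin\big((1-\varepsilon)(2a-1)\big).$$
Fix $\varepsilon>0$ so small that $(1-\varepsilon)^2(1+\eta)\ge1+\eta/2$ and $|\arcsin(2a-1)|\le(1+\eta)|\phi(a)|$ on $[0,1]$. The function $G$ meets the conditions of Appendix B.1 with $L=L(\varepsilon)$. Differentiation gives
$$a(1-a)G'(a)^2\le2G(a),\qquad(a-\tfrac12)G'(a)=\phi(a)\tan\phi(a). \tag{C.1}$$

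Write $S_P(x)=S(a^P(x),x)$. For $\rho\ge\rho_1$, define the trait
$$U_P=S_P/\rho-\rho/2 .$$
Unless evaluated at a specified genotype, it has its law under $P$.

**Lemma C.2.** *Fix $\kappa,\eta,\varepsilon$, a constant $A$ and an integrable $W$. Let $u$ be sufficiently small and $\rho\ge\rho_1$ sufficiently large. If $\mathbb Ee^{U_P}\le A$, then the next generation $P'$ satisfies*
$$\mathbb Ee^{3U_{P'}/2}\le C,\qquad\operatorname{ex}(U_{P'},\mathcal TW-v')\le\operatorname{ex}(U_P,W)/\kappa+C\rho^{-1/2}.$$

*Proof. Selection and mating.* Let $X,Y\sim Q$ be the parents and $Z\sim P^\circ$ their unmutated offspring. Put
$$a=a^Q(X),\quad b=a^Q(Y),\quad c=(a+b)/2,\quad R=|a-b|^2 .$$
In the joint locus-by-locus filtration, $a,b,c$ are the true forecasts of $X,Y,Z$. Since $S$ is affine in the outcome,
$$S(c,Z)=\tfrac12[S(c,X)+S(c,Y)]+\Xi,\qquad\Xi=\sum_k(2\omega_k-1)\beta_k,$$
where $\beta_k=G'(c_k)(X_k-Y_k)/2$.

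Apply (B.1) to $Z$ with the forecast $a^{P^\circ}(Z)$, and to each parent with the forecast $c$. Also $S_Q\le S_P+\mathcal E$, by (B.1) under $P$ and a change of measure. Together these give
$$U_{P^\circ}(Z)\le\bar U+\frac{\Xi-R/(16L)}\rho+\frac{\mathcal E}\rho, \tag{C.2}$$
where $\bar U=\frac12[U_P(X)+U_P(Y)]$.

We next bound $\sigma^2=\sum_k\beta_k^2$, the variance of $\Xi$ given the parents. The conditional probability that $X_k\ne Y_k$ is $2c_k(1-c_k)+(a_k-b_k)^2/2$. Apply (B.3) to these indicators, with $g_k=G'(c_k)^2/4$ and $\lambda$ of order $1/\rho$. Since $|g|^2\le C\Gamma(c)$, (C.1) yields
$$\sigma^2\le(1+1/\rho)\Gamma(c)+L^2R+\rho\mathcal E .$$
The hypothesis gives $S_Q(X)\le\rho^2/2+\rho\mathcal E$. By (B.2) with parameter $1/\rho$, the same bound holds for $\Gamma(a)$. It holds for $\Gamma(b)$ by symmetry, and for $\Gamma(c)$ by convexity. Hence
$$\sigma^2\le\rho^2/2+L^2R+\rho J, \tag{C.3}$$
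where $J=(\sigma^2-\rho^2/2-L^2R)_+/\rho$ is an error term determined by the parents.

For any fixed $\lambda>0$ and large $\rho$, (C.3) implies
$$\mathbb E\big[e^{\lambda(\Xi-R/(16L))/\rho}\mid X,Y\big]\le e^{\lambda^2/4+\lambda^2J/(2\rho)} .$$
Also $\mathbb Ee^{2\bar U}\le(A/\kappa)^2$, by independence. Hölder's inequality in (C.2) therefore bounds $\mathbb Ee^{7U_{P^\circ}/4}$.

For the comparison, take $\psi\in\mathcal F$ and condition on the parents. The mean central limit theorem ([Goldstein, 2010]) bounds the Wasserstein-1 distance between $\Xi$ and $\sigma\xi$ by $\sum_k|\beta_k|^3/\sigma^2\le L$. By convexity of $\psi$ and (C.3), we may then replace $\sigma\xi$ with
$$\rho\xi/\sqrt2+L\sqrt R\,\xi'+\sqrt{\rho J}\,\xi'',$$
using independent standard normals. The variable $L\sqrt R\,\xi'-R/(16L)$ has exponential moment one at $1/(8L^3)$, so its positive part has bounded mean. The last summand has mean absolute value $O(\sqrt\rho)$. Thus
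$$\mathbb E\psi(U_{P^\circ})\le\mathbb E\psi(\bar U+\xi/\sqrt2)+C\rho^{-1/2}.$$
Lemma C.1(i) gives
$$\operatorname{ex}(U_{P^\circ},\mathcal TW)\le\operatorname{ex}(U_P,W)/\kappa+C\rho^{-1/2}. \tag{C.4}$$

*Mutation.* Now write $a=a^{P^\circ}(Z)$, and let $\tilde Z$ be the mutated genotype. In the filtration of $(Z,\tilde Z)$, its true forecasts are $\tilde a_k=u+(1-2u)a_k$. Put $D_k=G(a_k)-G(\tilde a_k)$. Convexity gives $D_k\ge2uG(a_k)$.

The $k$th summand of $S(\tilde a,\tilde Z)-S(a,Z)$ is bounded and has conditional mean $-D_k$. Its absolute value is at most
$$2uL|a_k-\tfrac12|+|G'(a_k)|\,1_{\tilde Z_k\ne Z_k},$$
so its conditional second moment is at most $CuG(a_k)\le CD_k$. Add $(1-\varepsilon)D_k$ to this summand and multiply by a small constant. Since $e^y\le1+y+y^2$ for $y\le1$, the result has conditional exponential moment at most one. Together with (B.1), this gives
$$S_{P'}(\tilde Z)\le S_{P^\circ}(Z)-(1-\varepsilon)\sum_kD_k+\mathcal E . \tag{C.5}$$

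For small $u$, Taylor's formula and (C.1) give $D_k\ge2u(1-\varepsilon)\chi(\phi(a_k)^2)$, where $\chi(y)=\sqrt y\tan\sqrt y$. This function is convex, because its power series has nonnegative coefficients. Its tangent at $\phi_1^2$ gives
$$\sum_k\chi(\phi(a_k)^2)\ge\max\{0,\ell(\Gamma(a))\},\qquad\ell(y)=n\chi(\phi_1^2)+\chi'(\phi_1^2)(2y-\rho_1^2).$$
The slope of $\ell$ is at most $C$, since $\phi_1\le\pi/2-\eta$. Using $\chi'(y)\ge\chi(y)/y$ and $\rho\ge\rho_1$, we also have
$$\ell(\rho^2/2)\ge\rho^2\,\frac{\tan\phi_1}{\phi_1}\ge\max\Big\{\rho^2,\ \frac{(1+\eta)v\rho}{2u}\Big\}.$$
Consequently
$$(1-\varepsilon)\sum_kD_k\ge v'\rho\,\frac{\ell(\Gamma(a))}{\ell(\rho^2/2)}=v'\rho+\alpha\big(\Gamma(a)-\rho^2/2\big),$$
with a deterministic $\alpha\in[0,C/\rho]$. By (B.2), $(1+1/\rho)\Gamma(a)\ge S_{P^\circ}-\rho\mathcal E$. Substituting in (C.5) gives
$$U_{P'}(\tilde Z)\le(1-\alpha')U_{P^\circ}(Z)-v'+\mathcal E/\rho,\qquad\alpha'=\frac{\alpha}{1+1/\rho}.$$

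Hölder's inequality now gives the required moment bound. For the comparison, apply (C.4) to the test function $y\mapsto\psi((1-\alpha')y-v')$. Removing the factor $1-\alpha'$ costs at most $\alpha'\mathbb E|\mathcal TW|=O(1/\rho)$. □

### C.3 The converse in Theorem 3

Say that $P$ has *radius at most $\rho$* if $\mathbb E\exp(S_P/\rho-\rho/2)\le1$. By Jensen's inequality, this remains true when $\rho$ increases. Since $S_P\le Cn$, every population has radius at most $C\sqrt n$.

Fix $B\ge2$ with $(v'-v)B\ge C_0+2$. Suppose $P_t$ has radius at most $\rho$, where $\rho\ge\rho_1$. Then $U_{P_t}$ is stochastically dominated by the exponential variable $V$ of Lemma C.1. Apply Lemma C.2 $B$ times. For $U=U_{P_{t+B}}$ we obtain, uniformly over histories,
$$\operatorname{ex}(U,\mathcal T^BV-Bv')=o(1),\qquad\mathbb Ee^{3U/2}\le C .$$

Use the identity $e^x=\int e^y(x-y)_+\,dy$. The first estimate controls the integral up to any fixed level, and the second makes the remaining tail uniformly small. Lemma C.1(iii) thus gives $\mathbb Ee^U\le e^{-2}+o(1)$. Moreover,
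$$\frac{S_{P_{t+B}}}{\rho-1}-\frac{\rho-1}2=\frac\rho{\rho-1}U+1+o(1).$$
Interpolating between the exponents $1$ and $3/2$ bounds the exponential moment of this variable by $e^{-1}+o(1)<1$. Hence $P_{t+B}$ has radius at most $\rho-1$.

It follows that $P_t$ has radius at most $\rho_1$ for all large $t$, uniformly over histories. By (B.2),
$$\Gamma(a^{P_t})\le\rho_1^2/2+\rho_1\mathcal E . \tag{C.6}$$

We convert this to information. Define
$$\mathcal J=\sum_k\big[\ln2-h(a_k^{P_t})\big],\qquad d(\phi)=\ln2-h\Big(\frac{1+\sin\phi}2\Big),$$
and extend $d$ by $\ln2$ beyond $\pi/2$. On $[0,\pi/2)$, the derivative $d''(\phi)=1-\sin\phi\operatorname{artanh}(\sin\phi)$ decreases, and $d'(0)=0$. So $d'(\phi)/\phi$ decreases, and $d$ is a nondecreasing concave function of $\phi^2$. In particular, $nd(\lambda\phi_*)\le\max(1,\lambda^2)\,\mathcal C$. Jensen's inequality and (C.6) give
$$\mathcal J\le nd\big((1+\eta)\sqrt{2\Gamma/n}\big)\le(1+\eta)^4(1+2\mathcal E/\rho_1)\,\mathcal C .$$
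In the case set aside, $\phi_1>\pi/2-\eta$, we have directly
$$\mathcal J\le nd(\pi/2)\le\big(\pi/(2\phi_*)\big)^2\mathcal C=(1+O(\eta))\,\mathcal C.$$
Since $\mathbb E\mathcal J=n\ln2-H(P_t)$ and $\eta$ is arbitrary, the upper bound in (a) follows.

Let $\iota=\ln(2^nP_t(X))$. The difference $\iota-\mathcal J$ is a sum of martingale differences, with conditional variances
$$a_k(1-a_k)\ln^2\frac{a_k}{1-a_k}\le C\,[\ln2-h(a_k)].$$
Its variance is therefore $O(\mathcal C)$. Since $\mathcal C\to\infty$, we get $P_t(\iota>y)\to0$ for $y=(1+\eta')\mathcal C$ and any fixed $\eta'>0$, uniformly over histories at late times.

A decoding set of size $K$ thus has probability at most $e^y2^{-n}K+o(1)$. The decoding sets are disjoint, so the average success probability is at most $e^y/M+o(1)$. This proves the converse in (b). □

### C.4 Achievability in Theorem 3

Start from the uniform population. A *round* consists of $B$ generations of truncation selection on the number of ones, with ties broken at random, followed by $j=\lceil3\log_2B\rceil$ generations without selection. Put $B'=B+j$. Given a small $\eta>0$, fix $B$ large enough for the estimates below and for
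$$\mu_B-2\ge(1-\eta)vB' .$$
By symmetry all loci have the same frequency. Denote its value at the start of a round by $p=(1+y)/2$. Let $p^{(s)}=\frac12+(1-2u)^s(p-\frac12)$ be its value after $s$ generations of mutation alone.

*Control of disequilibrium.* Call a population *regular* if $\ln\mathbb Ee^{\langle g,X-\mathbb EX\rangle}\le1$ whenever $|g|\le1$. The founders are regular. We show that a round preserves regularity.

Offspring loci are independent given the parents. For any vector $z$, with $z_k'=u+(1-2u)z_k$, Hoeffding's lemma gives
$$\mathbb E_{P'}e^{\langle g,X-z'\rangle}\le e^{|g|^2/8}\big(\mathbb E_Qe^{(1-2u)\langle g,X-z\rangle/2}\big)^2. \tag{C.7}$$
Hence $\sup_{|g|\le1}\ln\mathbb Ee^{\langle g,X-p^{(s)}\rangle}$ increases by at most $\ln(1/\kappa)+1/8$ per generation. By Jensen's inequality, throughout the round,
$$\mathbb E\exp\big(|\langle g,X-p^{(s)}\rangle|/(CB)\big)\le e\qquad(|g|\le1), \tag{C.8}$$
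where $C$ depends only on $\kappa$.

By (C.8), the centered log-moment generating function at a vector of norm $2^{-j}$ is at most $CB^24^{-j}$. Iterate (C.7) through the $j$ generations without selection, centering at the true frequencies. The final log-moment is at most $CB^22^{-j}+1/4\le1$. So the next round also starts regular.

*Response to selection.* Suppose $0\le y\le(1-\eta)b_*$. In generation $s$ of the round, consider
$$V_s=\frac{\sum_k(X_k-p^{(s)})}{\sqrt{np(1-p)}} .$$
Given the parents, the unmutated offspring value is their average plus a sum of independent signs. The coefficients are $O(n^{-1/2})$, and the variance is
$$\sigma^2=\frac{\sum_k1_{X_k\ne Y_k}}{4np(1-p)} .$$
With $q=p^{(s)}$, we have the identity
$$1_{X_k\ne Y_k}-2q(1-q)=(X_k-q)(1-2Y_k)+(Y_k-q)(1-2q).$$
By independence of the parents, (C.8) and $Q\le P/\kappa$, its sum over $k$ has mean absolute value $O(B\sqrt n)$. Also $|q-p|\le2uB'$. Thus $\sigma^2\to1/2$ in $L^1$.

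Mutation multiplies the trait by $1-2u$ and adds centered noise of variance $O(u)$. The mean central limit theorem and (C.8) now show that $V_{s+1}$ and $\mathcal TV_s$ are at Wasserstein distance $o(1)$, for $s<B$. By Lemma C.1(i),
$$\operatorname{ex}(W_{s+1},V_{s+1})\le\operatorname{ex}(W_s,V_s)/\kappa+o(1).$$
Since $\operatorname{ex}(W_0,V_0)=0$, we get $\mathbb EV_B\ge\mu_B-o(1)$, and hence $\mathbb EV_{B'}\ge\mu_B-1$.

Our assumption on $y$ gives $2u\sqrt n\,y/\sqrt{1-y^2}\le(1-\eta)v$. The round therefore increases $y$ by at least
$$\sqrt{(1-y^2)/n}\,\big[\mu_B-1-(1-\eta)vB'\big]\ge\sqrt{\eta/n}.$$
In every round, selection never lowers $y$, and mutation multiplies it by $1-2u$ per generation. At all late times, then,
$$y\ge(1-2u)^{2B'}(1-\eta)b_*\ge(1-2\eta)b_* .$$

Subadditivity of entropy gives $n\ln2-H(P_t)\ge nf((1-2\eta)b_*)$, where $f(y)=\ln2-h(\frac{1+y}2)$. The function $f(y)/y^2$ extends to a positive continuous function on $[0,1]$. Hence $f((1-O(\eta))b_*)/f(b_*)\to1$ as $\eta\to0$, uniformly in $b_*$. This proves the lower bound in (a).

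*Coding.* Give each message an independent uniform target genotype, and run the same scheme on the number of matches to that target. By (C.8), this number has standard deviation $O(B\sqrt n)=o(nb_*)$. At late times it therefore exceeds $n(1+(1-3\eta)b_*)/2$ with probability tending to one.

Decode to the unique target passing this threshold, if there is one. By Chernoff's bound, each wrong target passes with probability at most $e^{-nf((1-3\eta)b_*)}$. Averaging over targets gives
$$\limsup_t\operatorname{err}(M,t)\le Me^{-nf((1-3\eta)b_*)}+o(1).$$
Since $\eta$ can be taken arbitrarily small, the direct part of (b) follows. □
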